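# Passive boundary control of uniform strings and beams: a logarithmic limit on the decay rate shared with a staggered-grid model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an early-lumping design, a boundary controller is computed on a model of order $N$ and then applied to a partial differential equation (PDE). We consider lossless one-dimensional port-Hamiltonian systems whose model has a square-root band edge. The staggered-grid models of the uniform string and of the uniform Timoshenko beam are of this kind. Suppose that a linear passive controller of order $m$ gives a decay rate $\gamma\le1$ to both the model and the PDE, over a frequency band containing the edge. We prove that $\gamma\le C\log(2+m)/N$, so that a mesh-independent rate requires exponentially many controller states. For the string, with $N$ large and even, the bound is attained up to a constant for all $N\le m\le e^N$. For $m=N$ it is attained by a strictly positive real observer-based controller.

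## 1. Introduction

Boundary controlled port-Hamiltonian systems (PHS) describe strings, beams and transmission lines through the energy exchanged at their ends (Le Gorrec et al., 2005). Their controllers are often designed on a structure-preserving model, such as the finite-difference model on staggered grids (Trenchant et al., 2018). The modes that the model omits can then be destabilized, which is the spillover effect.

Toledo et al. (2020a) avoid spillover by choosing the observer gain so that the whole observer-based controller is a strictly positive real (SPR) PHS. The method has since been recast with linear matrix inequalities (Toledo et al., 2020b) and applied to plates (Diaz Alastuey et al., 2026), each time on staggered grids. What it guarantees is stability. The performance obtained on the model is expected to carry over to the PDE as the mesh is refined, but this has not been quantified.

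Finite-difference models are known to have a band edge at which the group velocity vanishes. As a result, a fixed boundary damper does not stabilize them uniformly in the mesh (Banks et al., 1991; Tebou and Zuazua, 2007), and they are not uniformly observable (Infante and Zuazua, 1999). Aydın (2026) characterizes the failure of uniform observability for a broad class of schemes. These results concern the model alone and do not restrict the eigenvalues that a mesh-dependent dynamic controller can assign. It is also known that stabilizing two plants with one controller is an interpolation problem for a zero-free function (Vidyasagar and Viswanadham, 1982), whose degree cannot be bounded by the plant orders alone (Smith and Sondergeld, 1986). We know of no earlier order bound for the pair formed by a PDE and its own discretization.

This paper bounds the decay rate that a passive controller can give to both. For lossless systems whose model has a square-root band edge, a common rate of at most $1$ cannot exceed $C\log(2+m)/N$ (Theorem 7). In particular, every design of Toledo et al. (2020a) on such a model is limited to $C\log N/N$, whatever its gains. For the unit string and large even $N$, we construct SPR controllers that reach the bound, up to a constant, for all $N\le m\le e^N$ (Theorem 13). The slow eigenvalue lies near the band edge, so convergence on a fixed frequency interval is not excluded.

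Section 2 gives the setting, Section 3 proves the limit, and Section 4 constructs the controllers that reach it. Section 5 treats the Timoshenko beam.

## 2. Background on port-Hamiltonian systems

### 2.1. Some notation

The letters $c,C$ denote positive constants that may change from line to line. They depend neither on $N$ nor on the controller. We write $f\asymp g$ if $cg\le f\le Cg$. The open disc with centre $s$ and radius $r$ is $D(s,r)$. Zeros and eigenvalues are counted with multiplicity. The classical facts on entire functions used below are in Levin (1996).

### 2.2. The system, its model and the controller

The system is

$$\partial_t z=P_1\partial_\zeta(\mathcal Lz)+P_0\mathcal Lz,\qquad \zeta\in[0,1],\quad z(\zeta,t)\in\mathbb R^n. \tag{1}$$

Here $P_1=P_1^T$ is invertible, $P_0=-P_0^T$, and $\mathcal L(\zeta)=\mathcal L(\zeta)^T>0$ is continuously differentiable. The input and output $u,y\in\mathbb R^n$ are linear functions of the boundary values of $\mathcal Lz$ such that $\frac12\frac{d}{dt}\int_0^1z^T\mathcal Lz\,d\zeta=u^Ty$. The model is

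$$\dot x=Ax+Bu,\qquad y=B^TQx,\qquad A=JQ,\quad x\in\mathbb R^N, \tag{2}$$

with $J=-J^T$ and $Q=Q^T>0$.

**Assumption 1 (square-root band edge).** There are a frequency $\Omega=\Omega_N\ge1$ and a constant $\alpha>0$ independent of $N$ with the following property. The number $\nu(\delta)$ of eigenvalues $i\omega$ of $A$ with $\omega\ge\Omega-\delta$ satisfies

$$\alpha\sqrt{N\delta}-\alpha^{-1}\le\nu(\delta)\le\alpha^{-1}(1+\sqrt{N\delta}),\qquad 0\le\delta\le1.$$

A controller of order $m$ is a system $\dot x_c=A_cx_c+B_cy$, $u=-C_cx_c-D_cy$ with $x_c\in\mathbb R^m$. Its transfer matrix from $y$ to $-u$ is $H$. Clamped ports correspond to zero rows and columns of $H$. The controller is *passive* if it has a positive definite quadratic storage function for the supply rate $-u^Ty$. Then $H$ is positive real, and neither $A_c$ nor the closed loops with (1) and (2) have eigenvalues in $\operatorname{Re}s>0$. It is SPR if $H(s-\epsilon)$ is positive real for some $\epsilon>0$.

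The controllers of Toledo et al. (2020a) have $m=N$, a state feedback gain $C_c=K$, an observer gain $B_c=L$ and $D_c=0$. They satisfy the matching conditions

$$A_c=A-BK-LB^TQ=(J_c-R_c)Q_c,\qquad K=L^TQ_c, \tag{3}$$

with $J_c=-J_c^T$, $R_c>0$ and $Q_c>0$, so they are passive.

The index $j=1$ always refers to the model and $j=2$ to the PDE. Let $\Lambda_j$ be the set of closed-loop eigenvalues.

**Definition 2.** The *common decay rate* of a controller is

$$\gamma=\inf\{-\operatorname{Re}\lambda:\ \lambda\in\Lambda_1,\ \text{or }\lambda\in\Lambda_2\text{ and }|\operatorname{Im}\lambda|\le3\Omega\}.$$

Modes of the PDE far above the band edge are ignored, so strictly proper controllers are not penalized for leaving them weakly damped.

## 3. The limit on the decay rate

### 3.1. Some technical results

A solution of (1) of the form $\mathcal Lz=e^{st}w(\zeta)$ has input amplitude $\mathcal U(s)w(0)$ and output amplitude $\mathcal Y(s)w(0)$. By Gronwall's inequality, the matrices $\mathcal U,\mathcal Y$ are entire of exponential type. Put $d_2=\det\mathcal U$ and $G_2=\mathcal Y\mathcal U^{-1}$. Likewise, put $d_1=\det(sI-A)$ and let $G_1$ be the transfer matrix of (2).

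**Lemma 3.** *$G_2$ is positive real. The zeros of $d_2$ are imaginary, and each interval of unit length contains at most $C$ of them.*

**Proof.** The energy balance reads $\operatorname{Re}(u^*y)=\operatorname{Re}s\int_0^1w^*\mathcal L^{-1}w\,d\zeta$, which gives the first two claims.

We have $w'=P_1^{-1}(s\mathcal L^{-1}-P_0)w$, and $\mathcal L^{-1}P_1^{-1}\mathcal L^{-1}$ is symmetric. Hence $f=w^*\mathcal L^{-1}w$ satisfies $|f'|\le C(1+|\operatorname{Re}s|)f$. On $|\operatorname{Re}s|\le5$ it follows that $|w(\zeta)|\asymp|w(0)|$ and that $\mathcal U,\mathcal Y$ are bounded. On $\operatorname{Re}s=1$ the balance then gives $|\mathcal Uw(0)|\ge c|w(0)|$, so $|d_2|\ge c$. Jensen's formula on the discs $D(1+i\omega,4)$ gives the last claim. ∎

For an entire function $f$ without zeros in $\operatorname{Re}s>0$, let $\Phi_f(\omega)$ be the boundary value at $i\omega$ of a continuous argument of $f$ in that half-plane.

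**Lemma 4.** *Let such an $f$ have exponential type at most $T$. Then $\Phi_f$ jumps by $\pi$ for each imaginary zero. Elsewhere $\Phi_f'=\tau_f+\Psi_f$, where $\tau_f$ is a constant with $|\tau_f|\le6T$ and*

$$\Psi_f(\omega)=\sum_{f(\lambda)=0}\frac{|\operatorname{Re}\lambda|}{(\operatorname{Re}\lambda)^2+(\omega-\operatorname{Im}\lambda)^2}.$$

**Proof.** After dividing by a power of $s$, assume $f(0)\ne0$. By Lindelöf's theorem the sums $\sum_{|\lambda|<r}1/\lambda$ are bounded. Their terms have real parts of one sign, so $\sum|\operatorname{Re}\lambda|/|\lambda|^2<\infty$. Hadamard's factorization therefore gives

$$\operatorname{Re}\frac{f'(s)}{f(s)}=\tau_f+\sum\operatorname{Re}\frac1{s-\lambda},$$

which proves the formula. For real $x>0$ the sum lies between $0$ and $\sum(x+|\operatorname{Re}\lambda|)/(x^2+|\lambda|^2)$. By Jensen's formula there are at most $(eT+o(1))r$ zeros in $|s|\le r$, so the upper limit of the latter sum as $x\to\infty$ is at most $\pi eT/2$. Since $\limsup x^{-1}\log|f(x)|\in[-T,T]$, the bound on $\tau_f$ follows. ∎

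With $d_c=\det(sI-A_c)$, the set $\Lambda_j$ is the zero set of

$$\chi_j=d_jd_c\det(I+G_jH).$$

The function $\chi_1$ is a polynomial. The function $\chi_2$ is a combination, with polynomial coefficients, of products of $n$ entries of $\mathcal U$ and $\mathcal Y$. Its type is therefore bounded independently of the controller. Write $\Phi_j,\Psi_j$ for $\Phi_{\chi_j},\Psi_{\chi_j}$, and $[\Phi]_{\mathcal I}$ for the increment of $\Phi$ on an interval $\mathcal I$.

The next lemma is an analogue of Krein's bound on the spectral shift under a perturbation of finite rank.

**Lemma 5.** *Let the controller be passive, and let $\nu_j(\mathcal I)$ be the number of zeros of $d_j$ in $i\mathcal I$. For endpoints outside a discrete set,*

$$\big|[\Phi_j]_{\mathcal I}-\pi\nu_j(\mathcal I)-[\Phi_{d_c}]_{\mathcal I}\big|\le C(1+|\mathcal I|),\qquad 0\le[\Phi_{d_c}]_{\mathcal I}\le\pi m .$$

**Proof.** For $\epsilon>0$ and $\operatorname{Re}s>0$,

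$$\det(I+(G_j+\epsilon I)H)=\det(G_j+\epsilon I)\,\det\big((G_j+\epsilon I)^{-1}+H\big).$$

Both matrices on the right have all their eigenvalues in the open right half-plane. The left side thus has a continuous argument of modulus less than $n\pi$. Letting $\epsilon\to0$, the argument of $\chi_j/(d_jd_c)$ differs by at most $2n\pi$ between any two points of the half-plane. It remains to apply Lemma 4 to $d_j$ and $d_c$. ∎

The controller term cancels in $\Phi_1-\Phi_2$. This difference must therefore follow the counting function $\nu$, with an error that does not depend on $m$. The next lemma shows that an analytic function can do so only if it is exponentially large.

**Lemma 6.** *Let $a>0$, $b\ge1$ and $M\ge2$. Let $F$ be analytic with $|F|\le M$ on $|z|\le R$, and suppose that for $0\le x\le R$*

$$|F(x)|\le b,\qquad a\sqrt x-b\le|F(-x)|\le b(1+x).$$

*Then $R\le C\log M$, where $C$ depends only on $a$ and $b$.*

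**Proof.** In the upper half-disc, $F(z)/(z+i)$ is bounded by $2b$ on the diameter and by $M$ on the arc. The harmonic measure of the arc is $\frac2\pi\arg\frac{R+z}{R-z}$, which is at most $2|z|/R$ for $|z|\le R/2$. The two-constants theorem, applied also in the lower half-disc with $z-i$, gives

$$|F(z)|\le2b(1+|z|)M^{2|z|/R},\qquad|z|\le R/2.$$

Suppose that $R/\log M\to\infty$ along a sequence of such functions. A subsequence converges to an entire function bounded by $2b(1+|z|)$. The limit is affine and bounded on the positive axis, hence constant. This contradicts $|F(-x)|\ge a\sqrt x-b$. ∎

### 3.2. Main result

**Theorem 7.** *Consider (1) and (2) under Assumption 1, with a passive controller of order $m$. Put $\delta_j=\min\{1,\operatorname{dist}(i\Omega,\Lambda_j)\}$, $\delta=\min_j\delta_j$ and $\Delta=\max_j\delta_j$. If $\delta>0$, then*

$$\delta\le\frac CN\log\Big(2+\frac m{N\Delta}\Big). \tag{4}$$

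*In all cases, $\min\{1,\gamma\}\le C\log(2+m)/N$.*

**Proof.** We have $\min\{1,\gamma\}\le\delta$, so both claims are trivial if $N\delta<2$. Assume $N\delta\ge2$. The second claim then follows from (4).

Let $\mathcal I_r=[\Omega-r/2,\Omega+r/2]$ with $r\le\delta_j$. The denominator of each term of $\Psi_j$ is a product of two linear factors, each of modulus at least $r$ at $\Omega$. On $|z-\Omega|\le r/2$ these moduli change by a factor between $1/2$ and $3/2$. Thus $\Psi_j$ extends analytically to this disc and

$$\max_{|z-\Omega|\le r/2}|\Psi_j(z)|\le\frac9r\int_{\mathcal I_r}\Psi_j. \tag{5}$$

Choose $j$ with $\delta_j=\Delta$. Lemmas 3–5 and Assumption 1 give $\int_{\mathcal I_\Delta}\Psi_j\le C(m+N\Delta)$. By (5) with $r=\Delta$,

$$\int_{\mathcal I_\delta}\Psi_j\le CN\delta\Big(1+\frac m{N\Delta}\Big). \tag{6}$$

By Lemmas 3 and 5,

$$\big|[\Phi_1-\Phi_2]_{\mathcal I}-\pi\nu_1(\mathcal I)\big|\le C\qquad\text{for }\mathcal I\subset\mathcal I_\delta. \tag{7}$$

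Exceptional endpoints do not matter, since both phases are continuous on $\mathcal I_\delta$. As $\nu_1(\mathcal I_\delta)\le CN\delta$, the estimate (6) also holds for the other index.

Now define

$$F(z)=(\Phi_1-\Phi_2)(\Omega+z/N)-(\Phi_1-\Phi_2)(\Omega).$$

By (5) with $r=\delta$ and by (6), $F$ is analytic on $|z|\le N\delta/2$ and bounded there by $CN\delta(1+m/(N\Delta))$. By (7) and Assumption 1, it satisfies the hypotheses of Lemma 6 with fixed $a,b$. Hence

$$N\delta\le C\log(N\delta)+C\log\big(2+m/(N\Delta)\big),$$

which implies (4). ∎

**Corollary 8.** *Let Assumption 1 hold, fix $\sigma\in(0,1]$, and let $N$ be large.*

1. *A passive controller with $\gamma\ge\sigma$ has order at least $e^{c\sigma N}$.*
2. *Every controller of the form (3) has $\gamma\le C\log N/N$.*
3. *If, in (3), all eigenvalues of $A-BK$ and $A-LB^TQ$ lie in $\operatorname{Re}s\le-\sigma$, then the closed loop with the PDE has an eigenvalue within $C\log(2+1/\sigma)/N$ of $i\Omega$.*

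**Proof.** The first two items follow from the last claim of Theorem 7. In the third, the separation principle gives $\delta_1\ge\sigma$. So $\Delta\ge\sigma$, and for large $N$ the bound (4) with $m=N$ must apply to $\delta_2$. ∎

## 4. Controllers that reach the limit

### 4.1. Discretization of the string

Consider the unit string clamped at $\zeta=0$, with force input and velocity output at $\zeta=1$, so that $G_2(s)=\tanh s$. Let $N$ be large and even, $\Omega=N+1$ and $h=2/\Omega$. With strains and momenta listed alternately, the staggered-grid model is

$$h\dot x_k=x_{k+1}-x_{k-1}\quad(1\le k\le N),\qquad x_0=0,\quad x_{N+1}=u,\quad y=x_N.$$

It has $Q=hI$ and is controllable and observable. Its eigenfrequencies $\omega_k=\Omega\cos(k\pi/\Omega)$ satisfy $2k^2/\Omega\le\Omega-\omega_k\le\pi^2k^2/(2\Omega)$, so Assumption 1 holds.

For $s=i\Omega\cos\theta$, the recurrence is solved by $x_k=i^k\sin k\theta$. Hence $G_j=g_j-s/\Omega$ with $g_j=n_j/d_j$, where, after rescaling $d_j$ by constants,

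$$n_1=i\cos\Omega\theta,\quad d_1=\frac{\sin\Omega\theta}{\sin\theta},\qquad n_2=\frac{\sinh s+(s/\Omega)\cosh s}{k_0},\quad d_2=\frac{\cosh s}{k_0}.$$

Here $n_1,d_1$ are real polynomials in $s$, and each $g_j$ is odd and positive real. Put

$$S_j=|n_j|+|d_j|/\Omega,\qquad W=n_1d_2-n_2d_1,$$

and choose $k_0>0$ so that $S_2(i\Omega)=1$.

We look for a controller $H=1/(s/\Omega+Z)$. If $Z=\hat p/\hat q$ with coprime polynomials, then $\chi_j$ is a constant multiple of $n_j\hat q+d_j\hat p$.

Two weights are used. The first is a regularized group velocity and the second measures the distance to the band edges:

$$v(\omega)=\frac1\Omega+\min\Big\{1,\sqrt{\big||\omega|-\Omega\big|/\Omega}\Big\},\qquad\ell(s)=\sqrt{1+\Omega\min_\pm|s\pm i\Omega|}.$$

Subadditivity of the square root and $\Omega v\ge1$ give three facts, used without further mention:

- $\ell(s)\le\ell(w)+\sqrt{\Omega|s-w|}$.
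- If $|\omega'-\omega|\le kv(\omega)$, then $c_kv(\omega)\le v(\omega')\le(1+\sqrt k)v(\omega)$.
- If $|s-i\omega|\le v(\omega)$, then $\Omega v(\omega)\le C\ell(s)$. The two sides are comparable when $|\omega|\le3\Omega$.

### 4.2. Some technical results

By symmetry it suffices to prove the following estimates near the upper edge, or for $\omega\ge0$.

**Lemma 9.** *We have $S_j\le e^{C\ell+|\operatorname{Re}s|}$ on $\mathbb C$, and $S_j\ge e^{-C\ell}$ on $\mathcal B=\{|\operatorname{Re}s|\le1,\ |s|\le4\Omega\}$.*

**Proof.** From $|\operatorname{Im}\theta|\le2|\sin(\theta/2)|$ we get $\Omega|\operatorname{Im}\theta|\le\sqrt2\,\ell$, which bounds $S_1$ above. The identity $(1+s^2/\Omega^2)d_1^2-n_1^2=1$ gives $1\le C\ell^2S_1^2$ on $\mathcal B$.

On $\mathcal B$ we also have $1\le|\cosh s|+|\sinh s|\le5\Omega k_0S_2(s)$. In particular $\Omega k_0\ge1/5$. Integrating the derivatives of $n_2,d_2$ from $i\Omega$ to $s$ gives

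$$|S_2(s)-1|\le\frac{C\ell^4e^{|\operatorname{Re}s|}}{\Omega k_0}.$$

Hence $S_2\le C\ell^4e^{|\operatorname{Re}s|}$ everywhere, and $1\le C\ell^4S_2$ on $\mathcal B$. ∎

The construction starts from a function of degree $O(\log\Omega)$ that imitates the group velocity:

$$Z_0(s)=\frac1\Omega+\sum_r\frac{r(s^2+\Omega^2)}{s^2+r^2\Omega s+\Omega^2},\qquad r=1,\tfrac12,\tfrac14,\dots,\quad r\ge\frac1\Omega.$$

Its poles are simple and lie in the open left half-plane. Put $a_j=n_j+Z_0d_j$.

**Lemma 10.** *We have $\operatorname{Re}Z_0(i\omega)\ge v(\omega)/4$. There is an absolute constant $\varepsilon\in(0,1/2)$ such that on $D_\omega=D(i\omega,\varepsilon v(\omega))$ the function $Z_0$ is analytic and*

$$|Z_0|\le Cv(\omega),\qquad|a_j|\asymp|n_j|+v(\omega)|d_j|. \tag{8}$$

*For $j=2$ the last estimate is asserted only when $|\omega|\le3\Omega$.*

**Proof.** Write $v=v(\omega)$. At $i\omega$, the term of index $r$ has real part $rx^2/(x^2+r^4)$, where $x=|\omega^2-\Omega^2|/(\Omega\omega)\ge|\omega-\Omega|/\Omega$. Let $v'=v-1/\Omega$. If $v'\ge2/\Omega$, the term with $v'/2<r\le v'$ contributes at least $v'/4$. Otherwise $1/\Omega\ge v/3$. This proves the first claim.

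The poles of the term of index $r$ have modulus $\Omega$ and real part $-\Omega r^2/2$. Their distance to $i\omega$ is thus at least $(\Omega r^2+|\omega-\Omega|)/3\ge\Omega v^2/6\ge v/6$. On $D(i\omega,v/12)$ the term is therefore bounded by

$$Cr\,\frac{|\omega-\Omega|+v}{\Omega r^2+|\omega-\Omega|}\le C\min\{r,v^2/r\}.$$

Summing gives $|Z_0|\le Cv$, and Cauchy's estimate gives $|Z_0'|\le C$ on $D(i\omega,v/24)$.

Next we show that $|g_j'|\le C(1+|g_j|^2/v^2)$ on $D(i\omega,v)$. Differentiation gives

$$g_1'=1+\frac{sg_1-\Omega^2g_1^2}{\Omega^2+s^2},\qquad g_2'=1+\frac1\Omega-\Big(g_2-\frac s\Omega\Big)^2.$$

This settles $j=2$. It also settles $j=1$ when $|s-i\Omega|\ge1/\Omega$, because then $|\Omega^2+s^2|\ge c\,\Omega v^2\max\{\Omega,|s|\}$. On $|s-i\Omega|\le2/\Omega$ we may take $|\Omega\theta|\le3$, so $g_1=i\sin\theta\cot\Omega\theta=O(1/\Omega)$. Cauchy's estimate then covers the remaining case.

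The spherical derivative of $g_j/v$ is thus at most $C/v$, and $g_j(i\omega)$ is imaginary or infinite. On $D_\omega$, the value $g_j/v$ therefore stays within chordal distance $C\varepsilon$ of the extended imaginary axis. For small $\varepsilon$, the value $-Z_0/v$ stays in a fixed compact subset of the open left half-plane. Hence $|g_j+Z_0|\asymp v+|g_j|$, which is (8). ∎

By Lemmas 9 and 10, $\big|\log|a_j|\big|\le C\ell$ on $D_\omega$ for $|\omega|\le3\Omega$.

**Lemma 11.** *There is an absolute constant $v_0\in(0,1/2)$ with the following property. If $v(\omega)\le v_0$, there is a closed annulus centred at $i\omega$, of width $cv(\omega)$ and with radii between $\varepsilon v(\omega)/4$ and $\varepsilon v(\omega)/2$, on which $|W|\ge\Omega e^{-C\ell}$.*

**Proof.** Let $T_j=1/(g_j+Z_0)$, so that $W=a_1a_2(T_2-T_1)$. Write $v=v(\omega)$.

Let $\mathcal G$ consist of $[\Omega,2\Omega]$ and of the points $\Omega\cos((k-\frac12)\pi/\Omega)$, $k\in\mathbb Z$, at which $g_1(i\,\cdot)$ vanishes. Every $\omega'\in[\Omega/2,2\Omega]$ is within $Cv(\omega')$ of $\mathcal G$. Since $g_1(i\Omega\cosh x)=i\sinh x\coth\Omega x$, we have $|g_1(i\omega')|\le Cv(\omega')$ on $\mathcal G$. Hence $|T_1(i\omega')|\ge c/v(\omega')$ there.

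Let $b$ be a large constant and $v_0=1/(10b)$. Take the points $\omega_-,\omega_+\in\mathcal G$ nearest to $\omega$ and to $\omega+bv$. Both lie within $2bv$ of $\omega$, and $bv/2\le\omega_+-\omega_-\le1/5$.

Suppose that $|g_2(i\omega_\pm)|<bv/4$ for both signs. Then $|\tan\omega_\pm|\le3$, so the two points lie on the same branch of the tangent. This is impossible, because $\tan x+x/\Omega$ has slope at least $1$. So at one of the points, say $\omega'$, we have $|g_2|\ge bv/4\ge c\sqrt b\,v(\omega')$. By (8), $|T_2(i\omega')|\le C/(\sqrt b\,v(\omega'))$. Fixing $b$ large gives $|T_2-T_1|\ge c/v$ at $i\omega'$.

By (8), the functions $z\mapsto v\,(T_2-T_1)(i\omega+vz)$ are uniformly bounded on a fixed domain containing $D(0,\varepsilon)$ and $i[-2b,2b]$. By the preceding paragraph, no sequence of them tends to zero. Each limit function therefore has a zero-free closed annulus in $\varepsilon/4<|z|<\varepsilon/2$. By Montel's theorem, each function of the family has modulus at least $c$ on some such annulus of width $c$, with a uniform $c$. There $|W|\ge c|a_1a_2|/v\ge\Omega e^{-C\ell}$. ∎

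### 4.3. The controller design

By (8), the slow eigenvalues that $Z_0$ leaves in the band lie near $\pm i\Omega$. We remove them by making the ratio of the two characteristic functions free of zeros and poles there. Constructing a zero-free function by a $\bar\partial$ correction is an idea from corona theory; see Treil (1992). Here the correction must also be small on the right half-plane, so that passivity is kept. For this we use a multiplier of the type introduced by Ingham (1934).

**Proposition 12.** *There are absolute constants $\sigma_0,C>0$ such that the following holds for large even $N$. If $\sigma\le\sigma_0$ and $\kappa:=\Omega\sigma\ge\log\log\Omega$, then there is a strictly proper SPR controller for the string, of order at most $e^{C\kappa}$, with $\gamma>\sigma/2$.*

**Proof.** Define

$$\Pi=\{\operatorname{Re}s>-4\sigma\},\qquad\mathcal J=\{\omega>0:\varepsilon v(\omega)\le100\sigma\},$$
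$$\mathcal R=\{-4\sigma<\operatorname{Re}s<0,\ |\operatorname{Im}s|\in\mathcal J\}.$$

Take $\sigma_0=\varepsilon v_0/100$. Then $\mathcal J$ is an interval around $\Omega$ of length at most $C\kappa$, and $v\le v_0$ on it. On the two rectangles forming $\mathcal R$ we have $\ell\le C\kappa$. Every $s\in\Pi\setminus\mathcal R$ with $\operatorname{Re}s\le0$ satisfies

$$D(s,c/\Omega)\subset D_{\operatorname{Im}s}. \tag{9}$$

In this proof, $M$ denotes a quantity $\exp(e^{C\kappa})$ whose constant $C$ may change. Since $\log\Omega\le e^\kappa$, it absorbs powers of $\Omega$. On the lower rectangle, all objects are defined by complex conjugation.

*Step 1: a cut-off and two logarithms.* Run through $\mathcal J$ in steps of length $\varepsilon v/8$, including both endpoints. For the resulting points $\omega$, the discs $D_\omega$ have bounded overlap. For each of them take a smooth function $\beta_\omega$ with values in $[0,1]$ and $|\nabla\beta_\omega|\le C\Omega$. It equals $1$ on the disc enclosed by the annulus of Lemma 11, and $0$ beyond that annulus.

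Put $\beta=1-\prod(1-\beta_\omega)$ on the upper rectangle and $\beta=1$ on $\Pi\setminus\mathcal R$. Then $\beta=1$ where $-\operatorname{Re}s\le cv(\operatorname{Im}s)$. Also $\beta=1$ near the horizontal sides, since $\varepsilon v/4=25\sigma$ at the endpoints of $\mathcal J$. So $\beta$ is smooth on $\Pi$. Its gradient is supported in the annuli, at points where

$$-\Omega\operatorname{Re}s\ge c\,\ell(s). \tag{10}$$

Let $\psi_0=\log(a_1/a_2)$ on the simply connected set $\bigcup_{\omega\in\mathcal J}D_\omega$, with $|\operatorname{Im}\psi_0(i\Omega)|\le\pi$. Since $|\operatorname{Re}\psi_0|\le C\ell$, we have $|\psi_0'|\le C\ell/v\le C\Omega$ on the discs of half radius. Integrating from $i\Omega$ gives $|\psi_0|\le C\ell^2$ there.

Let $b_j=n_j-d_j/\Omega$. For $\operatorname{Re}s\le0$ we have $\operatorname{Re}(n_j\bar d_j)\le0$, so $|b_j|\asymp S_j$. Let $\psi_1=\log(b_1/b_2)$ in the left half-plane, with the principal value at $i\Omega-c/\Omega$. Lemma 9 gives $|\operatorname{Re}\psi_1|\le C\ell$ in the left half of $\mathcal B$. Hence $|\psi_1'|\le C\Omega\ell$ and $|\psi_1|\le C\ell^3$ on the part of the rectangle where $\operatorname{Re}s\le-c/\Omega$.

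Define

$$V=e^{\beta\psi_0+(1-\beta)\psi_1}\ \text{ on }\mathcal R,\qquad V=a_1/a_2\ \text{ on }\Pi\setminus\mathcal R.$$

The two formulas agree near their common boundary. On $\mathcal R$ we have $\bar\partial V/V=\varphi$, where $\varphi=(\psi_0-\psi_1)\bar\partial\beta$. By Lemma 11, $|\varphi/W|\le e^{C\ell}$.

*Step 2: the correction.* Consider the entire function

$$\mu(z)=e^{-z}\prod_{k\ge1}\frac{1-e^{-z/k^2}}{z/k^2},\qquad\mu(0)=1.$$

For $\operatorname{Re}z\ge0$, the $k$-th factor has modulus at most $\min\{1,2k^2/|z|\}$. For $\operatorname{Re}z\le0$, this bound is multiplied by $e^{|\operatorname{Re}z|/k^2}$. Keeping the factors with $k^2\le|z|/(2e)$ gives

$$|\mu(z)|\le3e^{-\sqrt{|z|}/3}\max\{e^{-\operatorname{Re}z},e^{-3\operatorname{Re}z}\}.$$

For a large constant $\tau$, and with $dA$ the area element, put

$$Y(s)=\frac1\pi\iint_{\mathcal R}\frac{\varphi(w)}{W(w)}\,\frac{\mu(\tau\Omega(s-w))}{s-w}\,dA(w),$$
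$$U=Ve^{-WY},\qquad E=\frac{e^{-WY}-1}{W}.$$

By the Cauchy–Pompeiu formula, $\bar\partial Y=\varphi/W$ on $\Pi$. So $U$ is meromorphic on $\Pi$, without zeros or poles in $\mathcal R$. The function $E$ is analytic wherever $\beta$ is locally constant, and $|E|\le|Y|e^{|WY|}$.

For $w$ in the support of $\varphi$ and $\operatorname{Re}s\ge0$, (10) gives

$$|\mu(\tau\Omega(s-w))|\le3\exp\Big(-\tau\Omega\operatorname{Re}s-c\tau\ell(w)+\tfrac{\sqrt\tau}3\big(\ell(w)-\ell(s)\big)\Big).$$

For $-4\sigma<\operatorname{Re}s<0$, the first two terms of the exponent are replaced by $12\tau\kappa$. Rescaling by $\Omega$ shows that $\iint e^{-\ell(w)}|s-w|^{-1}dA(w)\le C/\Omega$ for every $s$. Thus, for large $\tau$,

$$|Y(s)|\le\frac{e^{-\sqrt\tau\,\ell(s)/3}}{\Omega}\times\begin{cases}e^{-\tau\Omega\operatorname{Re}s},&\operatorname{Re}s\ge0,\\ e^{C_\tau\kappa},&-4\sigma<\operatorname{Re}s<0.\end{cases} \tag{11}$$

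Let $\eta>0$ be a small absolute constant, chosen in Step 5. We have $|W|\le\Omega S_1S_2$. By (11) and Lemmas 9 and 10, we can fix an absolute $\tau$ such that $|WY|\le1$ on $\operatorname{Re}s\ge0$, $|WY|\le e^{C\kappa}$ on $\Pi$, and

$$|a_1En_2|\le\eta/\Omega,\qquad|a_1Ed_2|\le\eta\qquad\text{on }\operatorname{Re}s\ge0, \tag{12}$$

$$|a_1E|\,(|n_2|+|d_2|)\le Me^{-\ell}\qquad\text{on }\Pi\setminus\mathcal R. \tag{13}$$

Here (12) is obtained first on the imaginary axis. It extends to the half-plane because both functions are bounded and analytic there. On $\mathcal R$, the functions $U$, $1/U$ and $E$ are bounded by $M$.

*Step 3: an irrational controller.* Let $\xi$ run over the poles of $Z_0$, and let $\lambda$ run over the zeros of $a_2$ with $\operatorname{Re}\lambda\ge-\sigma$ and $|\operatorname{Im}\lambda|\le3\Omega$.

The $\lambda$ are closed-loop eigenvalues for the passive controller $1/(s/\Omega+Z_0)$, which has order $O(\log\Omega)$. By (8) and (9) they lie in $\mathcal R$. Each one in the upper rectangle contributes at least $\pi/2$ to the integral of $\Psi_2$ over $\mathcal J+[-1,1]$. By Lemmas 3–5, their number is at most $C(\log\Omega+\kappa)$. Hence

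$$\rho(s)=\prod_\xi\frac{s-\xi}{s-\xi+5\sigma}\prod_\lambda\frac{s-\lambda+5\sigma}{s-\lambda}$$

has degree at most $e^{C\kappa}$. By (9), its zeros and poles are at distance at least $c/\Omega$ from $\Pi\setminus\mathcal R$. Estimating factor by factor gives

$$1/M\le|\rho|\le M\quad\text{on }\Pi\setminus\mathcal R. \tag{14}$$

In the same way, after cancelling the factors $s-\xi$ in each term of $\rho Z_0$,

$$|\rho|+|\rho Z_0|\le M\quad\text{at points of }\overline\Pi\text{ at distance at least }\sigma\text{ from every }\lambda. \tag{15}$$

The function $X=\rho a_2$ is analytic on $\overline\Pi$. Move the top, bottom and right sides of each rectangle outward by $\sigma$. By (15) and the maximum principle, $|X|\le M$ on the enlarged rectangles. For $\omega\in\mathcal J$, the function $X$ has no zero in $D(i\omega,\sigma)$, and $|X(i\omega)|\ge1/M$. Harnack's inequality for $\log(M/|X|)$ gives

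$$|X|\ge1/M\quad\text{on }\mathcal R\cap\{\operatorname{Re}s\ge-\sigma/2\}. \tag{16}$$

Now set $p=X(n_1-Un_2)/W$ and $q=X(Ud_2-d_1)/W$. Then

$$n_1q+d_1p=XU,\qquad n_2q+d_2p=X. \tag{17}$$

Where $\beta$ is locally $1$, we have $U=(a_1/a_2)(1+WE)$, so

$$(p,q)=\frac X{a_2}\big[(Z_0,1)+a_1E\,(-n_2,d_2)\big]. \tag{18}$$

Where $\beta$ is locally $0$, the same formula holds with $b_j$ in place of $a_j$ and $-1/\Omega$ in place of $Z_0$. All other points lie in the annuli, where $|W|\ge1/M$. These three cases show that $p$ and $q$ are analytic on $\Pi$ and bounded by $M$ on $\mathcal R$.

*Step 4: rational approximation.* The function $F=(p,q)-\rho\,(Z_0,1)$ has poles in $\Pi$ only at the $\lambda$. By (13), (15), (18) and the bound on $(p,q)$, we have $|F|\le Me^{-\ell}$ on $\Pi\setminus\mathcal R$ and on the line $\operatorname{Re}s=-3\sigma$. To the right of this line, $F$ is therefore the sum of its principal parts and its Cauchy integral over the line.

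Cut the line, symmetrically about the real axis, into segments of length $2\sigma$. Let $k$ be a large integer, and discard the segments on which $\ell>k$ throughout. At most $Ck^2$ segments remain. On each of them, with midpoint $w_0$, keep the first $k$ terms of

$$\frac1{s-w}=\sum_{r\ge0}\frac{(w-w_0)^r}{(s-w_0)^{r+1}}.$$

For $\operatorname{Re}s\ge-\sigma$ this series has ratio at most $1/2$. Adding back the principal parts and $\rho\,(Z_0,1)$ gives real proper rational functions $\tilde p,\tilde q$ of degree at most $Ck^3+2\deg\rho$. They are analytic on $\operatorname{Re}s\ge-\sigma$ and satisfy there

$$|\tilde p-p|+|\tilde q-q|\le Me^{-k/2}. \tag{19}$$

Take $k=\lceil e^{C'\kappa}\rceil$. For a large absolute $C'$, this error is smaller than each of the finitely many quantities $1/M$ needed below.

*Step 5: passivity and eigenvalues.* Put $Z=\tilde p/\tilde q$. By (12), (14), (18) and (19),

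$$|\tilde p/\rho-Z_0|\le2\eta/\Omega,\qquad|\tilde q/\rho-1|\le2\eta\qquad\text{on }\operatorname{Re}s\ge0.$$

So $Z$ is proper and stable, and $|Z-Z_0|\le C\eta v$ on the imaginary axis, with $C$ determined by (8) alone. Choose $\eta\le1/4$ with $C\eta\le1/8$. By Lemma 10, $\operatorname{Re}Z\ge1/(8\Omega)$ on the axis, and hence on the right half-plane. Thus $H=1/(s/\Omega+Z)$ is strictly proper and SPR, and its order is at most $e^{C\kappa}$.

Finally, let $-\sigma/2\le\operatorname{Re}s\le0$, with $|\operatorname{Im}s|\le3\Omega$ if $j=2$. Then

$$|n_jq+d_jp|\ge(|n_j|+|d_j|)/M.$$

In $\mathcal R$ this follows from (16), (17) and $|U|\ge1/M$. Outside $\mathcal R$, the right sides of (17) are $\rho a_1e^{-WY}$ and $\rho a_2$, and it follows from (8), (9) and (14).

By (19), $n_j\tilde q+d_j\tilde p$ does not vanish at $s$. Since $(\tilde p,\tilde q)$ is an analytic multiple of the coprime pair $(\hat p,\hat q)$, neither does $\chi_j$. Passivity excludes eigenvalues in $\operatorname{Re}s>0$, and the eigenvalues are isolated. Hence $\gamma>\sigma/2$. ∎

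### 4.4. Main result

**Theorem 13.** *Consider the unit string and its staggered-grid model, with $N$ large and even. For $N\le m\le e^N$, the supremum of $\min\{1,\gamma\}$ over passive controllers of order at most $m$ satisfies*

$$\sup\min\{1,\gamma\}\asymp\frac{\log m}{N}.$$

*The lower bound is achieved by a strictly proper SPR controller. For $m=N$ it is achieved by an observer-based controller satisfying (3).*

**Proof.** The upper bound is Theorem 7. For the lower bound, apply Proposition 12 with $\kappa=c_1\log m$. For a small absolute $c_1$ we have $e^{C\kappa}\le m$ and $\sigma\le\sigma_0$, and $\kappa\ge\log\log\Omega$ for large $N$.

Now let $m=N$. If the resulting $H$ has order $m'<N$, add to it $\epsilon\sum_{r=1}^{N-m'}(s+t_r)^{-1}$, with distinct $t_r>1$ such that no $-t_r$ is a pole of $H$. The sum is SPR of order exactly $N$. As $\epsilon\to0$, its characteristic functions tend to $\chi_j\prod(s+t_r)$ locally uniformly. So $\gamma>\sigma/2$ persists for small $\epsilon>0$.

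The monic polynomial $\chi_1$ is real of degree $2N$. Since $N$ is even, it is a product of two real monic polynomials of degree $N$. By pole placement, choose $K$ and $L$ so that these are the characteristic polynomials of $A-BK$ and $A-LB^TQ$. The resulting observer-based controller has the same closed-loop polynomial as $H$.

Both controllers have a monic denominator of degree $N$ and a numerator of smaller degree. The numerator and denominator of $G_1$ are coprime, so $d_1$, which has degree $N$, divides the difference of the two controller numerators. The numerators therefore coincide, and so do the denominators.

Thus $(A_c,L,K)$, with $A_c=A-BK-LB^TQ$, is a minimal realization of a strictly proper SPR function. For such a realization, the Lefschetz–Kalman–Yakubovich lemma (Tao and Ioannou, 1988) gives $Q_c>0$ with $Q_cA_c+A_c^TQ_c<0$ and $K=L^TQ_c$. Taking $J_c$ and $-R_c$ to be the skew-symmetric and symmetric parts of $A_cQ_c^{-1}$ yields (3). ∎

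## 5. Example: the Timoshenko beam

We verify Assumption 1 for the beam model of Toledo et al. (2020a, Section 4), with constant parameters $T,\rho,EI,I_\rho$. It has $n_g$ elements, $N=4n_g$ states and mesh size $h\asymp1/N$. Let $S$ be the lower shift matrix of size $n_g$, and put

$$c_1=\sqrt{T/\rho},\quad c_2=\sqrt{EI/I_\rho},\quad\omega_0=\sqrt{T/I_\rho},\qquad D=\frac{I-S}h,\quad F=\frac{I+S}2.$$

The matrix $A$ is similar to

$$Q^{1/2}JQ^{1/2}=\begin{pmatrix}0&c_1D&0&-\omega_0F\\-c_1D^T&0&0&0\\0&0&0&c_2D\\\omega_0F^T&0&-c_2D^T&0\end{pmatrix}.$$

Take $\Omega=2\max\{c_1,c_2\}/h\asymp N$. Replacing $S$ by the cyclic shift is a skew-symmetric perturbation of rank at most $6$, so it changes $\nu$ by at most $6$. The discrete Fourier transform then splits the matrix into $4\times4$ blocks indexed by $k=1,\dots,n_g$.

Put $t_k=|\cos(\pi k/n_g)|$. In block $k$, the part containing $D$ has largest eigenfrequency $\Omega\sqrt{1-t_k^2}$, and the part containing $F$ has norm $\omega_0t_k$. By Weyl's inequality, the largest eigenfrequency of the block lies between

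$$\Omega-\Omega t_k^2-\omega_0t_k\qquad\text{and}\qquad\Omega-\tfrac12\Omega t_k^2+\omega_0t_k.$$

The block therefore contributes to $\nu(\delta)$ if $t_k\le\sqrt{\delta/\Omega}-\omega_0/\Omega$, and only if $t_k\le\sqrt{2\delta/\Omega}+2\omega_0/\Omega$. For $0\le t\le1$, the number of indices with $t_k\le t$ lies between $2n_gt/\pi-1$ and $n_gt+1$. Assumption 1 follows for large $N$.

Theorem 7 and Corollary 8 thus apply to this beam, whichever boundary ports are actuated.

## 6. Conclusion

For lossless one-dimensional PHS whose model has a square-root band edge, passivity forces the two closed loops to differ in phase by the eigenvalue count of the model, up to a bounded error. A common decay rate $\sigma\le1$ then requires a controller order exponential in $\sigma N$ once $\sigma N$ is large. For the string, the resulting rate $\log m/N$ is optimal up to constants in the range $N\le m\le e^N$, and the best rate within the observer-based scheme of Toledo et al. (2020a) is of order $\log N/N$. For the beam, only the limitation has been proved. Non-passive controllers and discretizations without a band edge are not covered.
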